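# How fast must the noise vanish? Minimax rates for Probabilistic PCA with smooth Missing Not At Random mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sportisse, Boyer and Josse estimate a probabilistic principal component analysis (PPCA) model of rank $r$ from Missing Not At Random (MNAR) data by means of $r$ pivot variables. Their method neglects terms that vanish with the noise level $\sigma$. We determine how much of this error is unavoidable. We work in fixed dimension, with known $r$ and $\sigma$, loadings in general position and more than $r$ incomplete variables. The masks are conditionally independent, with unknown $\beta$-Hölder observation probabilities bounded away from zero. With at least $r$ pivots, the minimax error for the mean is of order

$$n^{-1/2}+\big(\sigma/\sqrt{\log n}\big)^{(r+1)\beta+1},$$

uniformly in the sample size $n$ and in $\sigma\in(0,1]$. The lower bound holds for every $\beta>0$. The upper bound holds if $\beta>(r-2)/(r+1)$, which includes Lipschitz mechanisms, or if $\sigma$ is bounded below. At a fixed noise level, we also find the exact rates for the mean and the covariance matrix with $1\le k<r$ generic pivots.

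## 1 Introduction

Data are MNAR when the chance of recording a value depends on values that may be unrecorded [1]. A low-rank structure helps in this situation, because other variables carry information about the absent ones. In the PPCA model [2], Sportisse, Boyer and Josse [3] let the mechanism depend on all variables except $r$ pivots. They estimate the parameters from regressions on the observed rows, in the tradition of Tang et al. [4]. Their consistency results assume that certain structural coefficients can be estimated consistently and, for variances and covariances, that $\sigma\to0$. Their algorithm uses least squares for these coefficients although, as they note, exogeneity fails. This leaves open how small the noise must be, and whether another method could tolerate more of it.

Pivots are a case of shadow variables [5, 6]. In that literature, root-$n$ inference is available for one missing outcome under a representer condition and further regularity [7]. It is also available for several self-censored outcomes under parametric working models [8]. Here every mask may depend nonparametrically on all the incomplete variables.

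Another line of work bounds the observation probabilities from below and uses neither pivots nor smoothness. For a Gaussian law in fixed dimension, Ma et al. [9] and Verchand et al. [10] obtain the rate $(\log n)^{-1/2}$ for the mean. A lower bound $(\log n)^{-1}$ for the covariance, with a nearly matching estimator, is given in [10], and partially observed rows in high dimension are studied in [11]. These exponents correspond formally to $\beta=0$ below. Logarithmic rates that depend on smoothness are classical in Gaussian deconvolution [12] and instrumental regression [13]. To our knowledge, neither a joint rate in $(n,\sigma)$ nor the multiplication of the smoothness by $r+1$ has been obtained for this problem.

**Contributions.** All results are under Assumptions A1–A3 of Section 2, which are the conditions listed in the abstract.

- With at least $r$ pivots, we construct mechanisms that hide a shift of the mean of order $(\sigma/\sqrt{\log n})^{(r+1)\beta+1}$. They do so even if the loadings are known and the latent variables are observed.
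- For $\beta>(r-2)/(r+1)$, we give an estimator that matches this bound at every $\sigma\in(0,1]$, with no logarithmic gap. This yields the exact noise threshold for root-$n$ estimation.
- We show that with $r$ pivots the covariance matrix is root-$n$ estimable without vanishing noise.
- For fixed $\sigma$ and $1\le k<r$ generic pivots, we find the exact rates for the mean and the covariance. Each pivot, up to the $r$-th, improves the rate for the mean by a factor $(\log n)^{-\beta/2}$.

Several tools have earlier sources. Removing Gaussian noise by adding imaginary noise goes back to Stefanski [14]. Biases that are products of several nuisance errors appear in [15, 16]. The use of Gaussian tails and high moments follows [9, 10]. Hiding dependence at a fine scale recalls Shah and Peters [17].

## 2 PPCA model with smooth MNAR mechanisms: minimax rates

**Setting.** The data are $n$ independent, partially observed copies of

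$$Y=\alpha+B^TW+\sigma\epsilon,\qquad W\sim\mathcal N(0,I_r),\quad \epsilon\sim\mathcal N(0,I_{d+k}),$$

with $W$ and $\epsilon$ independent. The rank $r\ge1$ and the noise level $\sigma\in(0,1]$ are known, and $\Sigma=B^TB+\sigma^2I$. Write $Y=(X,Z)$ and $B=(B_X\ B_Z)$. The pivots $Z\in\mathbb R^k$ are always observed. A coordinate $X_l$ of $X\in\mathbb R^d$ is observed when $\Omega_l=1$. Throughout, $d\ge r+1$.

- **A1.** $(\alpha,B)$ belongs to a compact set $\Theta$ with nonempty interior, on which any $r$ columns of $B$ are linearly independent.
- **A2.** Given $(W,\epsilon)$, the $\Omega_l$ are independent Bernoulli variables with parameters $\pi_l(X)$.
- **A3.** $\pi_{\min}\le\pi_l\le1$ for a fixed $\pi_{\min}\in(0,1)$. With $j=\lceil\beta\rceil-1$, the derivatives of $\pi_l$ of orders $1,\dots,j$ are bounded by $L>0$, and those of order $j$ are $(\beta-j)$-Hölder with constant $L$.

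A2 is the general mechanism of [3], with the pairwise conditional independence used there strengthened to mutual independence. A3 is an additional restriction. Our lower bounds therefore also apply to the larger model of [3].

For $T\subset\{1,\dots,d\}$, let $\bar T$ be its complement, $\pi_T=\prod_{l\in T}\pi_l$ and $\Omega_T=\prod_{l\in T}\Omega_l$. With $G=\sigma^2I+B_XB_X^T$, Gaussian conditioning gives

$$Z=z_0+AX+\zeta,\qquad A=B_Z^TG^{-1}B_X,\qquad \zeta\sim\mathcal N(0,S),\quad S=\sigma^2(I+B_Z^TG^{-1}B_Z).\tag{1}$$

By A2, $\zeta$ is independent of $(X,\Omega)$.

Define $\mathcal R_\alpha=\inf_{\hat\alpha}\sup\mathbb E|\hat\alpha-\alpha|$ and $\mathcal R_\Sigma=\inf_{\hat\Sigma}\sup\mathbb E\|\hat\Sigma-\Sigma\|$, with suprema over all models satisfying A1–A3. Constants $c,C>0$ may depend on $d,k,r,\Theta,\beta,L,\pi_{\min}$. They do not depend on $n$, nor on $\sigma$ unless this is stated.

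**Rates with at least $r$ pivots.**

**Theorem 1.** *Assume A1–A3 and $k\ge r$. For $n\ge2$ and $\sigma\in(0,1]$, set*

$$\rho(n,\sigma)=n^{-1/2}+\big(\sigma/\sqrt{\log n}\big)^{(r+1)\beta+1}.$$

*(a) For every $\beta>0$, $\mathcal R_\alpha\ge c\,\rho(n,\sigma)$.*

*(b) If $\beta>(r-2)/(r+1)$, then $\mathcal R_\alpha\le C\rho(n,\sigma)$. The same holds for every $\beta>0$ when $\sigma\ge\sigma_0>0$, with $C$ depending on $\sigma_0$.*

The condition on $\beta$ is empty for $r\le2$, and it holds for every rank when $\beta\ge1$. Under it, the mean is root-$n$ estimable if and only if

$$\sigma=O\big(n^{-1/(2(r+1)\beta+2)}\sqrt{\log n}\big).$$

Compare this with the mean estimator $\tilde\alpha_1$ of [3], for $k=r$. It regresses one pivot $Z_j$ on $X_1$ and the other pivots, by least squares over the rows with $\Omega_1=1$. It then solves the fitted equation at the empirical means of the pivots.

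**Proposition 2.** *Under A1, there are mechanisms satisfying A2–A3 and a constant $c>0$ such that $\tilde\alpha_1-\alpha_1=(c+o(1))\sigma^2+O_{\mathbb P}(n^{-1/2})$ as $\sigma\to0$ and $n\to\infty$.*

That estimator thus needs $\sigma=O(n^{-1/4})$ to reach the parametric rate. For $r=\beta=2$, the optimal threshold is $n^{-1/14}\sqrt{\log n}$.

The covariance matrix, which determines $B$ up to an orthogonal factor, has no such threshold.

**Proposition 3.** *Under A1–A3 and $k\ge r$, $\mathcal R_\Sigma\le Cn^{-1/2}$ for all $\sigma\in(0,1]$.*

**Rates with fewer pivots.**

**Theorem 4.** *Assume A1–A3 and $1\le k<r$. Fix $\sigma$ and $\beta>0$, and suppose that any $k$ columns of $A$ are linearly independent throughout $\Theta$. Then, with constants depending on $\sigma$,*

$$\mathcal R_\alpha\asymp(\log n)^{-((k+1)\beta+1)/2},\qquad \mathcal R_\Sigma\asymp(\log n)^{-((k+1)\beta+2)/2}.$$

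For each $B_X$ allowed by A1, the condition on $A$ holds for almost every $B_Z$.

## 3 Least favourable mechanisms and an optimal estimator

### 3.1 Toy example: one factor and two MNAR variables

This subsection is informal. Take $r=k=1$ and $d=2$. If one coordinate of $X$ is missing, the pivot reveals it up to a Gaussian error of order $\sigma$. Deconvolution then resolves the scale $h=\sigma/\sqrt{\log n}$, so we can hope for weights $w_l=1/\pi_l+O(h^\beta)$. Now

$$\mathbb E[w_1\Omega_1+w_2\Omega_2-w_1w_2\Omega_1\Omega_2\mid X]=1-(1-w_1\pi_1)(1-w_2\pi_2).$$

The left side never uses a row with two missing entries, and it restores the law of $X$ up to a relative error $h^{2\beta}$. Shifting the mean by $t$ along $\ker B_X$ changes the density by a relative amount $t/h$ at the edge of the sample. This suggests the error $h^{2\beta+1}$.

Conversely, let both probabilities oscillate with amplitude of order $h^\beta$ and wavelength somewhat below $h$. When an entry is missing, the oscillations are averaged out. They then imitate a correlation of order $h^{2\beta}$ between the masks, which hides the shift. In rank $r$, the oscillations must imitate an interaction between $r+1$ masks.

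### 3.2 Mechanisms that hide a change of parameter

Write $\langle\cdot\rangle$ for the average over $\vartheta\in[0,2\pi]$, and set $a_l(\vartheta)=\cos(2^l\vartheta)$.

**Lemma 5.** *Let $D\ge2$. There are $\eta_0>0$ and trigonometric polynomials $b_l(\vartheta;\eta,y)$, $1\le l\le D$, of bounded degree, with the following properties. Their coefficients are holomorphic near $\{|\eta|,|y|\le\eta_0\}$ and real for real $(\eta,y)$. For every nonempty $T\subset\{1,\dots,D\}$, the function*

$$\Delta_T(\vartheta,y)=(1+\eta^Dy)\exp\Big(\eta\sum_{l\in T}a_l\Big)-\exp\Big(\eta\sum_{l\in T}b_l\Big)$$

*satisfies $\langle\Delta_T\rangle=0$. For $T=\{1,\dots,D\}$ it vanishes identically.*

The last property is needed because complete rows reveal the phase of the oscillation.

**Proposition 6.** *Let $U\subset\{1,\dots,d\}$ have $D\ge2$ elements. Put $R=\sqrt{8\log n}$ and $\eta=c_0(\sigma/R)^\beta$. Consider two PPCA laws $P_0,P_1$ with noise level $\sigma$, under which $X$ has densities $\varphi_0,\varphi_1$. Let $\xi=\Sigma_X^{-1/2}(x-\alpha_X)$ be the standardization under $P_1$. Suppose that:*

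1. *the law of $Z$ given $X$ is the same under $P_0$ and $P_1$;*
2. *so is the law of $(X_{\bar U},Z)$;*
3. *the polynomial $\log(\varphi_0/\varphi_1)$ has modulus at most $c_1\eta^D$ on $\{\xi\in\mathbb C^d:|\xi|\le3R\}$.*

*If the constants $c_0,c_1$ are small enough, there are two mechanisms satisfying A2–A3 for which the laws of one observed row are within $Cn^{-2}$ in total variation.*

Both statements, and the lower bounds, are proved in Appendix A.

### 3.3 Algorithm

Pivots beyond the first $r$ are set aside, so that $k\le r$. All pivot means are estimated by averages. At the cost of a constant factor, suppose we have three independent samples of size $n$. Fix

$$\gamma>\max\{2(k+1)\beta,\ (k+1)\beta+k\}.\tag{2}$$

With small constants $\nu,\delta$ and a large constant $K$, chosen in Appendix B, put

$$h=\max\{K\sigma/\sqrt{\log n},\,n^{-1/\gamma}\},\quad s=\max\{\sigma,h\},\quad m=\lfloor\delta\log n\rfloor,\quad M=(d+1)m+1.$$

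Let $\mathcal P_j$ be the real polynomials on $\mathbb R^d$ of degree at most $j$, with norm $\|f\|^2=\mathbb Ef(X)^2$.

To localize, attach to each row $V=Z+sN$, where $N$ is an independent standard Gaussian vector. Let $\varrho$ be the density of $V$, and $\phi_s$ that of $sN$.

For $|T|\le k$, let $A_T$ consist of the columns of $A$ indexed by $T$. Let $J_T$ be the $d\times k$ matrix whose rows in $T$ form the pseudoinverse of $A_T$ and whose other rows are zero. For $a\in\mathbb R^k$, define

$$\zeta_a=Z-z_0-AX+S(Z-a)/s^2,\qquad S_*=S+S^2/s^2,$$

$$\Xi_{a,T}=X+J_T(\zeta_a+iS_*^{1/2}N'),\qquad \Phi_{a,T}f=\Omega_{\bar T}\,\mathbb E_{N'}f(\Xi_{a,T}),$$

where $N'$ is another standard Gaussian vector. The columns of $I-J_TA$ indexed by $T$ vanish. Hence $\Phi_{a,T}f$, which is real by symmetry of $N'$, uses only observed entries.

**Algorithm 1.**

1. On the complete rows of the first sample, compute least-squares estimates $(\hat z_0,\hat A,\hat S)$ in (1). Compute also the least-squares slope $\hat F$ of $X$ on $Z$. Define $\hat\Phi$ by substitution. Estimate $\varrho$ by the Gaussian density $\hat\varrho$ obtained from the empirical moments of the pivots. Set $\mathcal A=\{a:|a|\le\log n,\ ns^k\hat\varrho(a)\ge n^{6\nu}\}$.

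2. For $a\in\mathcal A$ and $|T|\le1$, let $Q_{a,T}(f)$ be the average of $\phi_s(Z-a)\hat\Phi_{a,T}f$ over the second sample. Let $\hat w_{a,l}$ solve the semidefinite program that minimizes $\lambda$ over $(\lambda,w)\in\mathbb R\times\mathcal P_m$ subject to
$$|Q_{a,\emptyset}(wg^2)-Q_{a,\{l\}}(g^2)|\le\lambda\,Q_{a,\emptyset}(g^2)\quad\text{for all }g\in\mathcal P_M.\tag{3}$$
Choose the minimizer measurably. Take zero if the quadratic form $Q_{a,\emptyset}(g^2)$ is not positive definite.

3. Let $\hat L(f)$ be the average over the third sample of
$$1_{\mathcal A}(V)\sum_{|T|\le k}c_T\,\hat\Phi_{V,T}\Big(f\prod_{l\notin T}\hat w_{V,l}\Big),\qquad c_T=\sum_{j=0}^{k-|T|}(-1)^j\binom{d-|T|}{j}.\tag{4}$$

4. For each $l$, let $u^T$ be row $l$ of $I-\hat F\hat A$, and let $\hat\theta$ be a real root of $\theta\mapsto\hat L((u^Tx-\theta)^{2m+1})$. Return $\hat\alpha_l=\hat\theta+[\hat F(\bar Z-\hat z_0)]_l$, where $\bar Z$ is the empirical mean of the pivots.

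Final estimates are clipped to a bounded set containing the parameter range. Undefined quantities are set to zero.

**Proposition 7.** *Assume A1–A3 and (2). Suppose either that $k=r$, or that we are in the setting of Theorem 4. For suitable $\nu,\delta,K$ and all $n\ge n_0$, with probability at least $1-C/n$,*

$$|\hat L(gg')-\mathbb E[g(X)g'(X)]|\le Ch^{(k+1)\beta}\|g\|\,\|g'\|\quad\text{for all }g,g'\in\mathcal P_{m+1}.$$

*When $k=r$, all constants, including $n_0$, are independent of $\sigma$.*

The proof is in Appendix B, and the upper bounds are deduced in Appendix C.

## Conclusion

Under A1–A3 and with $r$ pivots, small noise is unnecessary for root-$n$ estimation of the covariance, but it is necessary for the mean. The required size of the noise is governed by $(r+1)\beta+1$, and further pivots do not change it. For $r\ge3$, $\beta\le(r-2)/(r+1)$ and vanishing noise, we claim only the lower bound. The algorithm is designed to establish the rate, and we have not assessed it numerically.

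## References

[1] D. Rubin. Inference and missing data. *Biometrika*, 1976.

[2] M. Tipping, C. Bishop. Probabilistic principal component analysis. *JRSS B*, 1999.

[3] A. Sportisse, C. Boyer, J. Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. *NeurIPS*, 2020. arXiv:1906.02493.

[4] G. Tang, R. Little, T. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 2003.

[5] X. D'Haultfœuille. A new instrumental method for dealing with endogenous selection. *J. Econometrics*, 2010.

[6] W. Miao, E. Tchetgen Tchetgen. On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*, 2016.

[7] W. Li, W. Miao, E. Tchetgen Tchetgen. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

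[8] Y. Li, W. Miao, I. Shpitser, E. Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. arXiv:2207.08535.

[9] T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

[10] K. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

[11] C. Caramanis, A. Kalavasis, A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

[12] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

[13] X. Chen, M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. arXiv:0709.2003.

[14] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

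[15] J. Robins, L. Li, E. Tchetgen Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[16] L. Mackey, V. Syrgkanis, I. Zadik. Orthogonal machine learning: power and limitations. *ICML*, 2018.

[17] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

## A Proofs of the lower bounds

### A.1 Proof of Lemma 5

Let $\mathcal V$ be the space of $D$-tuples $v$ of real trigonometric polynomials of degree at most $2^{D+1}$ such that $\sum_lv_l$ is constant. For nonempty $T$, define

$$\Psi_T(v,\eta)=\Big\langle\prod_{l\in T}\frac{e^{\eta(a_l+v_l)}-1}{\eta}\Big\rangle.$$

This extends to an entire function, with $\Psi_T(v,0)=\langle\prod_{l\in T}(a_l+v_l)\rangle$.

We first show that the derivative of $(\Psi_T)_T$ in $v$ at $(0,0)$ is onto. Otherwise there is a nonzero multilinear polynomial $P$ in $D$ variables, without constant term, such that

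$$\sum_l\langle v_l\,\partial_lP(a_1,\dots,a_D)\rangle=0\quad\text{for all }v\in\mathcal V.$$

Taking $v_l=-v_{l'}$ arbitrary and the other entries zero gives $\partial_lP(a)=\partial_{l'}P(a)$. The products $\prod_{l\in T}a_l$ have distinct degrees, so they are linearly independent. Hence $\partial_lP=\partial_{l'}P$ as polynomials. Since $\partial_lP$ does not involve variable $l$, this common derivative is constant. Taking $v=(1,0,\dots,0)$ shows that it is zero, a contradiction.

Restrict $v$ to a subspace on which the derivative is bijective. For small $(\eta,y)$, the analytic implicit function theorem gives a solution $v(\eta,y)$ of

$$\Psi_T(v,\eta)=(1+\eta^Dy)\Psi_T(0,\eta)-(-1)^{|T|}\eta^{D-|T|}y\quad\text{for all }T\ne\emptyset.$$

Set $b_l=a_l+v_l$. Multiply the equation for $T'$ by $\eta^{|T'|}$ and sum over nonempty $T'\subset T$. Since $\sum_{\emptyset\ne T'\subset T}(-1)^{|T'|}=-1$, we obtain

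$$\langle e^{\eta\sum_Tb_l}\rangle-1=(1+\eta^Dy)\big(\langle e^{\eta\sum_Ta_l}\rangle-1\big)+\eta^Dy.$$

This says that $\langle\Delta_T\rangle=0$.

For the full set, $\sum_lv_l$ is constant in $\vartheta$, so $\Delta_T$ is a constant multiple of $e^{\eta\sum_la_l}$. The latter has nonzero average for small $\eta$, so the multiple is zero. ∎

### A.2 Proof of Proposition 6

**The mechanisms.** Relabel so that $U=\{1,\dots,D\}$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the ball of radius $2$, and supported in the ball of radius $3$. Put

$$y(x)=\chi(\xi/R)\,\eta^{-D}\Big(\frac{\varphi_0(x)}{\varphi_1(x)}-1\Big),\qquad \vartheta(x)=\omega\sum_{l\in U}x_l,\qquad \omega=R/\sigma\ge1.$$

By condition 3, $\eta^{-D}(\varphi_0/\varphi_1-1)$ is holomorphic and bounded by $2c_1\le\eta_0$ on the complex ball $|\xi|\le3R$. Fix $\pi_*\in(\pi_{\min},1)$. For $l\in U$, set

$$\pi^0_l(x)=\pi_*e^{\eta a_l(\vartheta(x))},\qquad \pi^1_l(x)=\pi_*e^{\eta b_l(\vartheta(x);\eta,y(x))}.$$

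All other probabilities equal $\pi_*$.

A quadratic polynomial bounded on the ball $|\xi|\le3R$ has bounded derivatives there. Also $\|\Sigma_X^{-1/2}\|\le1/\sigma\le\omega$. Thus, for $0\le j\le\lceil\beta\rceil$, the derivatives of order $j$ of $\pi_l^0-\pi_*$ and $\pi_l^1-\pi_*$ are at most $C\eta\omega^j$. By interpolation their Hölder norms are at most $C\eta\omega^\beta=Cc_0$. So A3 holds for small $c_0$.

**Reduction to oscillatory integrals.** Revealing $X_{\bar U}$ can only increase total variation. For $T\subset U$, let $\mu^0_T,\mu^1_T$ be the subprobability laws of $(X_{T\cup\bar U},Z)$ on the event $\Omega_T=1$. By inclusion–exclusion, it suffices to bound each $\|\mu^0_T-\mu^1_T\|_{TV}$. The case $T=\emptyset$ is condition 2.

For $T\ne\emptyset$, condition 1 shows that the difference is a marginal of $((\varphi_0/\varphi_1)\pi_T^0-\pi_T^1)\,dP_1$. On $|\xi|\le2R$, this signed measure equals

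$$\pi_*^{|T|}\Delta_T(\vartheta(X),y(X))\,dP_1.\tag{5}$$

For small $c_1$, condition 3 implies $\log(\varphi_0/\varphi_1)\le1+|\xi|^2/8$ on $\mathbb R^d$. Hence the region $|\xi|>2R$ has probability at most $Ce^{-R^2}$ under both laws, and we may work with (5) everywhere.

If $T=U$, (5) is zero. Otherwise choose $l\in U\setminus T$ and expand

$$\Delta_T(\vartheta,y)=\sum_{j\ne0}d_j(y)e^{ij\vartheta}.$$

The $d_j$ are holomorphic, and $|d_j(y)|\le Cj^{-2}$ for $|y|\le\eta_0$. Since $X_l$ is integrated out, it suffices to prove

$$\mathbb E_1\Big|\mathbb E_1\big[d_j(y(X))e^{ij\vartheta(X)}\mid X_{-l},Z\big]\Big|\le Cj^{-2}e^{-R^2/4}.\tag{6}$$

**Proof of (6).** Given $(X_{-l},Z)$, the variable $X_l$ equals its conditional mean plus $\tau N$, where $N\sim\mathcal N(0,1)$ and $\tau\ge\sigma$. Correspondingly $\xi=\xi_0+bN$. Here $|b|\le1$, and $\xi_0$ is centered Gaussian with covariance at most $I$. The event $|\xi_0|>R$ has probability at most $Ce^{-R^2/4}$.

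Suppose $|\xi_0|\le R$. The range $|N|>R$ contributes at most $Cj^{-2}e^{-R^2/2}$. On the remaining range the cutoff equals $1$. Up to a constant factor, what remains is

$$\int_{-R}^R f(t)\,e^{ij\omega\tau t-t^2/2}\,dt,$$

where $f$ is holomorphic and bounded by $Cj^{-2}$ on $|\mathrm{Re}\,t|,|\mathrm{Im}\,t|\le R$.

Move the contour to $\mathrm{Im}\,t=R\,\mathrm{sign}(j)$, and use $|j|\omega\tau\ge R$. The horizontal side contributes at most $Cj^{-2}e^{R^2/2-R^2}$. Each vertical side contributes at most

$$Cj^{-2}e^{-R^2/2}\int_0^Re^{t^2/2-Rt}\,dt\le Cj^{-2}e^{-R^2/2}.$$

This proves (6). Summing over $j$ concludes the proof, since $e^{-R^2/4}=n^{-2}$. ∎

### A.3 Lower bounds in Theorems 1 and 4

We use Le Cam's two-point bound: if two sample laws are within $1/2$ in total variation, the minimax risk is at least a universal constant times the distance between their parameters. Let $P_1$ correspond to an interior point of $\Theta$.

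**The parametric term.** Take $\pi_l\equiv1$ and shift $\alpha$ by $B^Tu/\sqrt n$, for a small fixed $u\ne0$. The Kullback–Leibler divergence between the samples is at most $|u|^2/2$. Hence $\mathcal R_\alpha\ge cn^{-1/2}$. In particular, we may assume below that $n$ is large.

**The mean.** Let $D=\min(k,r)+1$ and $|U|=D$. Since $A$ has rank less than $D$, there is a unit vector $v$ supported in $U$ with $Av=0$. Obtain $P_0$ by shifting $\alpha_X$ by $tv$. Conditions 1 and 2 hold. On the complex ball,

$$|\log(\varphi_0/\varphi_1)|=\big|t\,v^T\Sigma_X^{-1/2}\xi-\tfrac12t^2v^T\Sigma_X^{-1}v\big|\le\frac{3Rt}{\sigma}+\frac{t^2}{2\sigma^2}.$$

So condition 3 holds with $t=c\eta^D\sigma/R\asymp(\sigma/\sqrt{\log n})^{D\beta+1}$. The sample laws are then within $C/n$. This proves both lower bounds for the mean.

When $k\ge r$, $Av=0$ implies $B_Xv=0$. The same proof then applies with $(Z,W)$ in place of $Z$, and both hypotheses have the same $B$. This justifies the claim about known loadings and observed latent variables.

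**The covariance, for $k<r$.** Keep $v$, and choose a unit vector $u\in\mathbb R^r$ with $B_Z^TG^{-1}u=0$. Let $P_0$ be the law of $(X+tv\,u^TW,Z)$. This is a PPCA law, with parameter in $\Theta$ for small $t$.

By (1), $\mathrm{Cov}(\zeta,W)=B_Z^T-AB_X^T=\sigma^2B_Z^TG^{-1}$. Thus $\zeta$ is independent of $(X,u^TW)$. Together with $Av=0$, this gives condition 1. Condition 2 is immediate.

With $w=B_X^Tu\ne0$, the covariance of $X$ changes by $t(vw^T+wv^T)+t^2vv^T$, whose norm is of order $t$. Therefore $|\log(\varphi_0/\varphi_1)|\le CtR^2$ on the complex ball. Taking $t=c\eta^{k+1}/R^2$ gives the result. ∎

## B Proof of Proposition 7

Write $\eta=h^\beta$. By (2) and $s\ge h\ge n^{-1/\gamma}$, we can fix $\nu\in(0,1/20)$ such that

$$n^{9\nu}\big((ns^k)^{-1}+n^{-1/2}\big)\le2\eta^{k+1}.\tag{7}$$

The symbol $\Lambda$ denotes factors of the form $C^m$, where $C$ may depend on $\nu$ but not on $\delta$ or $K$. Only finitely many such factors occur. We fix $\delta$ so small that each is at most $n^\nu$. The constant $K$ is fixed in B.4. We take $n$ large, so that $s\le1$ and $\Lambda$ absorbs constants and powers of $\log n$.

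### B.1 Two facts about polynomials

**Moments.** Let $\Xi\in\mathbb C^d$ be an affine function of a real Gaussian vector, with $\mathbb E|\Xi|^2\le C$. Let $N$ be an independent standard Gaussian vector. For fixed $q$ and $f\in\mathcal P_{3M}$,

$$\|f(\Xi)\|_{L^q}+\|\nabla f(\Xi)\|_{L^q}\le\Lambda\|f(N)\|_{L^2}.\tag{8}$$

Indeed, the Hermite polynomials $H_j(x)=\mathbb E(x+iN)^j$, indexed by multi-indices, are orthogonal with squared norms $j!$. Gaussian moment bounds give

$$\|H_j(\Xi)\|_{L^q}\le(C\sqrt{|j|})^{|j|}\le (C')^{|j|}\sqrt{j!}.$$

Also $\partial_lH_j=j_lH_{j-e_l}$, and there are at most $\Lambda$ indices. Expanding $f$ proves (8).

In particular, under any nondegenerate Gaussian law, the $L^q$ and $L^2$ norms on $\mathcal P_{3M}$ agree up to $\Lambda$ for fixed $q\ge2$. By Hölder's inequality, the norm of a product of boundedly many such polynomials is at most $\Lambda$ times the product of their norms.

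**Deviations.** Let $f\mapsto\psi(f)$ be a random linear form on a Euclidean space of dimension at most $\Lambda$. Put $q=\lceil3/\nu\rceil$. Suppose that, for some $n'\ge1$,

$$\mathbb E|\psi(f)|^j\le\Lambda(n/n')^{j-1}\|f\|^j\quad\text{for }j\in\{2,q\}.$$

Then the average $\bar\psi$ of $n$ independent copies satisfies

$$\mathbb P\Big(\sup_{\|f\|\le1}|\bar\psi(f)-\mathbb E\psi(f)|>n^\nu/\sqrt{n'}\Big)\le n^{-2}.\tag{9}$$

To see this, apply Rosenthal's inequality to each vector of an orthonormal basis. It bounds the $q$-th moment of the deviation by

$$C\big(n^{1-q}\mathbb E|\psi|^q+(\mathbb E\psi^2/n)^{q/2}\big)\le\Lambda (n')^{-q/2}.$$

Sum over the basis and use Markov's inequality.

### B.2 The first sample

In both settings of the proposition, the following bounds hold uniformly.

- $\sigma^2I\preceq S\preceq C\sigma^2I$ and $cI\preceq\Sigma_Z\preceq CI$.
- $\|A\|\le C$, and $A_T$ has smallest singular value at least $c$ for $1\le|T|\le k$.
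- The population slope $F$ of $X$ on $Z$ satisfies $\|F\|\le C$ and $\mathrm{Cov}(X-FZ)\preceq C\sigma^2I$.

For $k=r$, these follow from A1, (1), and the fact that $X-B_X^TB_Z^{-T}Z$ does not involve $W$. For fixed $\sigma$, they follow from the assumptions and compactness.

Define

$$\mathcal E=\sigma^{-1}\big\|(\hat A-A)X+\hat z_0-z_0\big\|_{L^2(X)}+\|\hat A-A\|+\sigma^{-2}\|\hat S-S\|.$$

The first term controls the second, because $\Sigma_X\succeq\sigma^2I$.

A row is complete with conditional probability at least $\pi_{\min}^d$. By Chebyshev's inequality, the complete-row Gram matrices of $(1,\Sigma_X^{-1/2}(X-\alpha_X))$ and of $(1,Z)$ are at least $cnI$, except with probability $C/n$.

Given all $(X_i,\Omega_i)$, (1) is an ordinary Gaussian linear model. When the first Gram matrix is at least $cnI$, the coefficient errors in standardized coordinates are Gaussian with covariance at most $C\sigma^2I/n$. The residual covariance is a scaled Wishart matrix with at least $cn$ degrees of freedom. Hence there is an event $E_1$, of probability at least $1-C/n$, such that

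$$\mathbb E[\mathcal E1_{E_1}]\le Cn^{-1/2},\qquad\text{and on }E_1:\quad \mathcal E\le C\sqrt{\log n/n},\quad\|\hat F-F\|\le C\sigma.\tag{10}$$

For the last bound, the centered residuals of $X-FZ$ have sum of squares at most $Cn\sigma^2$ with probability $1-C/n$. Least-squares projection cannot increase this sum.

We may also require that the empirical moments of $Z$ have error at most $C\sqrt{\log n/n}$ on $E_1$. Then $1/2\le\hat\varrho/\varrho\le2$ for $|a|\le\log n$. From now on, condition on a first sample in $E_1$.

### B.3 Local deconvolution

Let $P_a$, $\mathbb E_a$ and $\|\cdot\|_a$ denote the law, expectation and $L^2$ norm given $V=a$. Under $P_a$, $X\sim\mathcal N(x_a,\Gamma)$ with

$$\sigma^2I\preceq\Gamma\preceq\mathrm{Cov}(X-FV)\preceq Cs^2I.\tag{11}$$

Given $X$ and $V=a$, the vector $Z$ has mean $a+(I+S/s^2)^{-1}(z_0+AX-a)$ and covariance $(I+S/s^2)^{-1}S$. So under $P_a$, $\zeta_a\sim\mathcal N(0,S_*)$ is independent of $(X,\Omega)$. Moreover $\sigma^2I\preceq S_*\preceq C\sigma^2I$.

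The law of $\zeta_a+iS_*^{1/2}N'$ is invariant under multiplication by unit complex numbers. Its nonconstant monomials therefore have mean zero, which gives

$$\mathbb E_a\Phi_{a,T}f=\mathbb E_a[\pi_{\bar T}(X)f(X)].$$

We now account for the estimated parameters. Every affine function of $(X,Z,V)$ has $L^2(P_a)$ norm at most $C(1+|a|)$ times its unconditional norm. Apply this to the regression error and to $Z-V=-sN$. For $|a|\le\log n$, (10) and $s\ge\sigma$ give

$$\|\hat\Xi_{a,T}-\Xi_{a,T}\|_a\le C\sigma(\log n)^2/\sqrt n.$$

By (11), we also have $\|\Gamma^{-1/2}(\Xi_{a,T}-x_a)\|_a\le C$ and $\|\Gamma^{-1/2}\|\le1/\sigma$. Apply (8), in coordinates standardized by $(x_a,\Gamma)$, along the segment from $\Xi_{a,T}$ to $\hat\Xi_{a,T}$. For $f\in\mathcal P_{3M}$ and fixed $q$, this yields

$$\|\hat\Phi_{a,T}f\|_{L^q(P_a)}\le\Lambda\|f\|_a,\qquad |\mathbb E_a\hat\Phi_{a,T}f-\mathbb E_a[\pi_{\bar T}f]|\le\Lambda n^{-1/2}\|f\|_a.\tag{12}$$

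### B.4 The weights

**An approximating polynomial.** Convolve $1/\pi_l$, at bandwidth $h$, with a real Schwartz kernel whose Fourier transform equals $1$ near zero and is supported in the unit ball. By A3, the uniform error is at most $C\eta$. By Bernstein's inequality for band-limited functions, the directional derivatives of order $j$ of the result are at most $Ch^{-j}$, with $C$ independent of $j$.

Let $w_l^*$ be its Taylor polynomial of degree $m-1$ at $x_a$. Then

$$|w_l^*(x)-1/\pi_l(x)|\le e(x):=C\eta+C\frac{(|x-x_a|/h)^m}{m!}.$$

By (11), the last term has $L^{4d}(P_a)$ norm at most

$$C\Big(\frac{Cs}{h\sqrt m}\Big)^m\le C\Big(\frac{C'}{K\sqrt\delta}\Big)^m.$$

Here we used $s/h\le\sqrt{\log n}/K$, valid for large $n$. Fix $K$ so large that this norm is at most $n^{-2}$. Since $\eta\ge1/n$, Hölder's inequality and (8) give

$$\|e^jg\|_a\le C\eta^j\|g\|_a\qquad(g\in\mathcal P_M,\ 0\le j\le d).\tag{13}$$

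In particular $\|w_l^*\|_a\le C$.

**The empirical forms.** Let $a\in\mathcal A$ and $n_a=ns^k\varrho(a)$, so that $n^{6\nu}/2\le n_a\le Cn$. Divide each $Q_{a,T}$ by $\varrho(a)$, which does not affect (3).

The ratio $\phi_s(Z-a)/\varrho(a)$ is the density of $P_a$ with respect to the unconditional law of a row. It is at most $Cn/n_a$. By (12), we can apply (9) with $n'=n_a$. With probability at least $1-Cn^{-2}$,

$$|Q_{a,T}(f)-\mathbb E_a[\pi_{\bar T}f]|\le Cn^\nu n_a^{-1/2}\|f\|_a\qquad(f\in\mathcal P_{3M},\ |T|\le1).\tag{14}$$

Let $\mathcal G$ be the set of $a\in\mathcal A$ for which (14) holds. Fix $a\in\mathcal G$, and write $Q=Q_{a,\emptyset}$ and

$$\lambda_a=\eta+n^{2\nu}n_a^{-1/2}\le C.$$

By (8), (14) and the lower bound in A3, $Q(g^2)\asymp\|g\|_a^2$ on $\mathcal P_M$. By (8), (13) and (14), $w_l^*$ satisfies (3) with $\lambda=C\lambda_a$. So does the minimizer.

**Products of errors.** The difference $\Delta_l=\hat w_{a,l}-w_l^*$ therefore satisfies $|Q(\Delta_lg^2)|\le C\lambda_aQ(g^2)$ on $\mathcal P_M$. By polarization,

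$$|Q(\Delta_lgg')|\le C\lambda_aQ(g^2)^{1/2}Q(g'^2)^{1/2}.$$

For $g\in\mathcal P_{M-m}$ we may take $g'=\Delta_lg$, which gives

$$\|\Delta_lg\|_a\le C\lambda_a\|g\|_a.\tag{15}$$

In particular $\|\hat w_{a,l}\|_a\le C$.

Put $u_l=1-\hat w_{a,l}\pi_l$, so that $|u_l|\le|\Delta_l|+e$. Expand a product of these bounds, apply (13), and then apply (15) at most $d$ times. The choice $M=(d+1)m+1$ allows this, and we obtain

$$\Big\|g\prod_{l\in T}u_l\Big\|_a\le C\lambda_a^{|T|}\|g\|_a\qquad(g\in\mathcal P_{m+1},\ T\subset\{1,\dots,d\}).\tag{16}$$

### B.5 The third sample

By Fubini's theorem, the law of $V$ gives $\mathcal A\setminus\mathcal G$ an expected mass of at most $Cn^{-2}$. So, except with probability $C/n$, this mass is at most $1/n$ and no $V_i$ of the third sample falls in $\mathcal A\setminus\mathcal G$. We may thus replace $\mathcal A$ by $\mathcal G$ in (4). Condition on a second sample for which the mass bound holds.

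**Bias.** Expanding products shows that

$$H:=\sum_{|T|\le k}c_T\prod_{l\notin T}\hat w_{a,l}\pi_l=\sum_{|T|\le k}\ \prod_{l\in T}u_l\prod_{l\notin T}(1-u_l).$$

The sum on the right would equal $1$ if it ran over all $T$. Hence $1-H$ is a fixed linear combination of products of at least $k+1$ distinct $u_l$.

Take $f=gg'$ with $g,g'\in\mathcal P_{m+1}$. All polynomials in (4) have degree at most $3M$. By (8), (12) and (16), the conditional expectation of (4) given $V=a$ differs from $\mathbb E_a[gg']$ by at most

$$C\big(\eta^{k+1}+\Lambda n^{-1/2}+b(a)\big)\|g\|_a\|g'\|_a.\tag{17}$$

Here $b(a)=n^{4\nu}/n_a\le1$ on $\mathcal G$, where we used $k+1\ge2$, and $b(a)=1$ elsewhere.

We have $\varrho(a)/n_a=1/(ns^k)$, and the ball $|a|\le\log n$ has volume $C(\log n)^k$. On the part of this ball outside $\mathcal A$, $\varrho\le2n^{6\nu}/(ns^k)$. Finally $\mathbb P(|V|>\log n)\le1/n$. Consequently

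$$\mathbb Eb(V)\le n^{7\nu}/(ns^k).$$

For $\|g\|=1$, Hölder's inequality and (8) now give

$$\mathbb E[b(V)g(X)^2]\le\Lambda\big(n^{7\nu}/(ns^k)\big)^{1-\nu}\le n^{9\nu}/(ns^k).$$

Integrate (17) against $\varrho$, and use the Cauchy–Schwarz inequality and (7). The bias is at most $C\eta^{k+1}\|g\|\|g'\|$.

**Fluctuations.** Let $f\in\mathcal P_{2m+2}$ and let $j\ge2$ be fixed. By (8), (12) and Jensen's inequality, the $j$-th absolute moment of (4) is at most

$$\Lambda\,\mathbb E\|f\|_V^j\le\Lambda\,\mathbb E|f(X)|^j\le\Lambda\|f\|^j.$$

Apply (9) with $n'=n$. With probability at least $1-n^{-2}$, the fluctuation at every $f=gg'$ is at most $n^{2\nu-1/2}\|g\|\|g'\|$. By (7), this completes the proof. ∎

## C Proofs of the remaining statements

### C.1 Upper bounds in Theorems 1 and 4

Work on $E_1$ and on the event of Proposition 7. By clipping, their complements contribute $O(1/n)$ to the risk. Let $\kappa=Ch^{(k+1)\beta}$ be the error in that proposition. For large $n$, $\kappa\le1/4$.

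**From moments to a mean.** Let $u^TX\sim\mathcal N(\theta_0,\tau^2)$. The polynomial $\theta\mapsto\hat L((u^Tx-\theta)^{2m+1})$ has leading coefficient $-\hat L(1)\ne0$, so it has a real root. We claim that every real root satisfies

$$|\hat\theta-\theta_0|\le4\kappa\tau/\sqrt{2m+1}.\tag{18}$$

The case $u=0$ is trivial. Otherwise put $t=|\hat\theta-\theta_0|/\tau$. With $N\sim\mathcal N(0,1)$, define $\mu_j(t)=\mathbb E(N+t)^j$ and $z(t)=\mu_{2m+1}(t)/\mu_{2m}(t)$. We use the identities $\mu_j'=j\mu_{j-1}$ and $\mu_{j+1}=t\mu_j+j\mu_{j-1}$. For $t\ge0$, they give $z\ge t$ and

$$z'=2m+1-z(z-t)\ge2m+1-z^2.$$

Since $z(0)=0$, comparison yields $z(t)\ge\sqrt{2m+1}\,\tanh(t\sqrt{2m+1})$.

Apply Proposition 7 to the powers $m$ and $m+1$ of $u^Tx-\hat\theta$. It gives $\mu_{2m+1}^2\le\kappa^2\mu_{2m}\mu_{2m+2}$, that is,

$$z^2\le\kappa^2(tz+2m+1)\le\kappa^2(z^2+2m+1).$$

So $\tanh(t\sqrt{2m+1})\le2\kappa\le1/2$, which proves (18).

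**The mean.** Conditionally on the first sample, write

$$X-\hat F(\hat AX+\hat z_0)=(X-\hat FZ)+\hat F\zeta-\hat F\big((\hat A-A)X+\hat z_0-z_0\big).$$

By (10), its coordinates have standard deviation at most $C\sigma$, and its mean is $\alpha_X-\hat F\alpha_Z+O(\sigma\mathcal E)$. Therefore (18) gives

$$|\hat\alpha_l-\alpha_l|\le C\Big(\frac{\sigma}{\sqrt{\log n}}\,h^{(k+1)\beta}+\mathcal E+|\bar Z-\alpha_Z|\Big).$$

Taking expectations,

$$\mathcal R_\alpha\le C\big(h^{(k+1)\beta+1}+n^{-1/2}\big).$$

If $k=r$ and $\beta>(r-2)/(r+1)$, then $\gamma=2(r+1)\beta+2$ satisfies (2). With this choice the last bound is at most $C\rho(n,\sigma)$.

If $\sigma$ is bounded below, take any $\gamma$ satisfying (2). Then $h=K\sigma/\sqrt{\log n}$ for large $n$. This proves the rest of Theorem 1(b), and the bound for the mean in Theorem 4.

**The covariance in Theorem 4.** For a fixed $u\ne0$ and its root $\hat\theta$, set

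$$\hat\tau^2=\big(\hat L((u^Tx-\hat\theta)^{2m})/\mu_{2m}(0)\big)^{1/m}.$$

The binomial expansion gives $1\le\mu_{2m}(t)/\mu_{2m}(0)\le\cosh(t\sqrt{2m})$. By (18) and Proposition 7,

$$\hat\tau^2=\tau^2(1+O(\kappa))^{1/m}=\tau^2(1+O(\kappa/m)).$$

Polarization over finitely many $u$ estimates $\Sigma_X$ within $C\kappa/m\asymp(\log n)^{-((k+1)\beta+2)/2}$. Estimate $\mathrm{Cov}(Z,X)=A\Sigma_X$ by substitution, and $\Sigma_Z$ empirically. ∎

### C.2 Proof of Proposition 3

First take $k=r$. By (1),

$$P:=(S/\sigma^2-I)^{-1}A=B_Z^{-1}B_X.$$

Hence

$$\Sigma=(P\ \ I)^T(\Sigma_Z-\sigma^2I)(P\ \ I)+\sigma^2I.$$

The eigenvalues of $S/\sigma^2-I=B_Z^TG^{-1}B_Z$ lie in $[c,C]$. So $\Sigma$ is a locally Lipschitz function of $(A,S/\sigma^2,\Sigma_Z)$, uniformly in $\sigma$. By (10), the clipped plug-in estimator has risk at most $Cn^{-1/2}$.

For $k>r$, apply this to each set of $r$ pivots, and estimate $\Sigma_Z$ empirically. ∎

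### C.3 Proof of Proposition 2

By A1, there is $u\in\mathbb R^r$ with $u^TB_{X,1}=1$ and $u^TB_{Z,j'}=0$ for $j'\ne j$. Moreover $b=u^TB_{Z,j}\ne0$. Since $d\ge r+1$, we can choose $v,y\in\mathbb R^d$ with

$$B_Xv=0,\quad v_1=1,\qquad B_Xy=u,\quad y_1=0.$$

Put $T=(v-\sigma^2y)^T(X-\alpha_X)$. Then $T$ is uncorrelated with $(X_1,Z_{-j})$, while $\mathrm{Cov}(T,Z_j)=-\sigma^2b$ and $\mathrm{Var}(T)=O(\sigma^2)$.

Take $\pi_1=\psi(T)$ with $\psi(t)=\pi_*+c\sin t$ and $\pi_*\in(\pi_{\min},1)$. Take the other probabilities constant. A3 holds for small $c>0$.

Consider the population regression of $Z_j$ on $(X_1,Z_{-j})$, with residual $e$ and with slope $b_\sigma$ on $X_1$. Then $b_\sigma\to b$ as $\sigma\to0$. The Gaussian pair $(e,T)$ is independent of the regressors. Conditioning on $\Omega_1=1$ therefore leaves the slopes unchanged. By Gaussian integration by parts, it changes the intercept by

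$$\frac{\mathbb E[e\,\psi(T)]}{\mathbb E\psi(T)}=-\sigma^2b\,\frac{\mathbb E\psi'(T)}{\mathbb E\psi(T)}.$$

The population value of $\tilde\alpha_1-\alpha_1$ is thus

$$\sigma^2\,\frac{b}{b_\sigma}\,\frac{\mathbb E\psi'(T)}{\mathbb E\psi(T)}=\sigma^2\big(c/\pi_*+o(1)\big).$$

Finally, $\tilde\alpha_1$ is a smooth function of sample moments. For small $\sigma$, the relevant Gram matrix is uniformly invertible and $b_\sigma$ is bounded away from zero. The sampling error is therefore $O_{\mathbb P}(n^{-1/2})$, uniformly in such $\sigma$. ∎
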